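# Uniform Rates of Every Order for Relative Regression on Complete Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the relative regression function of a positive response from a covariate on a known complete Riemannian manifold without boundary. Khardani and Samir obtained the uniform rate $\max\{(\log n/nh^d)^{1/2},h^2\}$ for a kernel estimator. We give an explicit correction along geodesics which reduces the bias of any local average to $O(h^s)$ for $s$-Hölder targets, for all $s>0$ at once, and at most doubles the uniform stochastic error. Given a lower bound on the second conditional inverse moment and an upper bound on the fourth, we deduce a finite-sample oracle inequality for every design. The manifold enters it only through the masses of balls and the smoothness of the target along geodesics. Its constants do not depend on curvature, injectivity radius or dimension. If small balls of radius $h$ have mass at least $ch^d$, the estimator attains the minimax rate $(\log n/n)^{s/(2s+d)}$ almost surely, without knowing $s$. Under further local conditions, we prove asymptotic normality with the variance of the uncorrected estimator, with $nh^{d+2s}\to0$ in place of $nh^{d+4}\to0$.

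**Keywords**— Riemannian manifolds, Relative regression, Bias correction, Uniform consistency, Asymptotic normality.

# 1 Introduction

Positive quantities, such as pollutant concentrations, are often recorded at points of a curved space. Their prediction errors are naturally judged relative to their size. The best predictor for the mean squared relative error is
$$r(p)=\frac{\mathbb E[Y^{-1}\mid X=p]}{\mathbb E[Y^{-2}\mid X=p]},$$
as shown by [Park and Stefanski, 1998]. [Jones et al., 2008] estimated it by kernel smoothing. [Khardani and Samir, 2020] treated a $d$-dimensional manifold with the weights of [Pelletier, 2006]. Their main theorem gives the almost sure uniform rate
$$\max\big\{(\log n/nh_n^d)^{1/2},\,h_n^2\big\}.\tag{1}$$
It requires a twice differentiable design density and a bandwidth limited by the curvature and the injectivity radius. However smooth $r$ is, (1) is never better than $(\log n/n)^{2/(d+4)}$.

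More is known for other regression functions. [Bouzebda and Taachouche, 2023] obtained uniform rates for general kernels. [Cheng and Wu, 2013] studied local linear regression, and [Im and Jeon, 2026] obtained uniform rates for local Fréchet regression. [Bae and Polonik, 2026] proved finite-sample uniform bounds for bounded responses. Their bias is of second order, and their constants depend on the dimension, the injectivity radius and the curvature. They also observe that curvature in general prevents a higher-order kernel from reducing this bias.

On a fixed smooth manifold with a regular design, the exponent $s/(2s+d)$ of [Stone, 1982] is available through local polynomials; see the pointwise asymptotics of [Bickel and Li, 2007]. Irregular Euclidean designs were studied by [Gaïffas, 2009] on an interval, and by [Ben-Hamou and Guyader, 2023] for Lipschitz functions and noise of finite variance.

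In this paper we replace $h_n^2$ in (1) by $h_n^s$ for every $s$, and we remove the conditions on curvature, injectivity radius and smoothness of the density. We start from a kernel estimator with truncated weights, evaluated on a net. Its bias at $p$ is an average of increments $r(X_i)-r(p)$. Each increment can be recovered by one-dimensional smoothing along the whole geodesic through $p$ and $X_i$. This gives a linear equation for $r$ whose operator is a contraction on every complete manifold, and the corrected estimator is its solution. To our knowledge, no published estimator has uniform bounds of every order with constants free of the geometry, even for mean regression.

Several ingredients have predecessors. Reconstruction by a Neumann series is classical in irregular sampling [Gröchenig, 1992], and sampling theorems under bounded geometry are due to [Pesenson, 2000]. Iterative bias reduction of kernel smoothers appears in [Di Marzio and Taylor, 2008]. Restriction to lines is used for Beurling's sampling theorem in [Olevskii and Ulanovskii, 2012]. We also use flat-top kernels [Politis and Romano, 1999], a bandwidth rule in the style of [Goldenshluger and Lepski, 2011], and the standard truncation of heavy-tailed summands.

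Section 2 constructs the estimator and Section 3 states the results. Section 4 contains applications, and Section 5 the proofs.

# 2 Preliminaries and estimators

## 2.1 Geometric background

Let $(\mathcal M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $d\ge1$. Its distance is $d_g$ and its open balls are $B(p,h)$. By the Hopf–Rinow theorem, for all $p,q$ there is a unit-speed geodesic $\gamma_{p,q}:\mathbb R\to\mathcal M$ with $\gamma_{p,q}(0)=p$ and $\gamma_{p,q}(d_g(p,q))=q$. The possible initial velocities form nonempty compact sets with closed graph, so we may fix a Borel choice.

Let $S$ be a nonempty compact set, let $\rho>0$, and put $D=\{p:d_g(p,S)\le\rho\}$. If $\mathcal M$ is compact we allow $\rho=\infty$, so that $D=\mathcal M$. Write $\|F\|_S=\sup_S|F|$.

Fix a real even Schwartz function $G$ on $\mathbb R$ such that $\int G(t)e^{ixt}dt=1$ on an interval $|x|\le c_G$, with $c_G>0$. Then $\int G=1$, and all moments of $G$ of positive integer order vanish. After a dilation we may assume that
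$$\int|G'|=\tfrac12 .$$
The same $G$ is used on all manifolds. We measure the smoothness of a Borel function $r:\mathcal M\to[0,1]$ by
$$\omega(a)=\sup_\gamma\ \sup_{0<a'\le a}\Big|\int G(t)\,r(\gamma(a't))\,dt-r(\gamma(0))\Big|,$$
where $\gamma$ ranges over unit-speed geodesics.

For $s,L>0$ put $k=\lceil s\rceil-1$. We write $r\in\Sigma(s,L)$ if, for every such $\gamma$, the function $r\circ\gamma$ is $k$ times differentiable and
$$|(r\circ\gamma)^{(k)}(t)-(r\circ\gamma)^{(k)}(t')|\le L|t-t'|^{s-k}.$$
For integer $s$, the bound $\|\nabla^sr\|\le L$ suffices. For $r\in\Sigma(s,L)$, Taylor's formula on $\mathbb R$ gives
$$\omega(a)\le A_sLa^s,\qquad A_s=\int|t|^s|G(t)|\,dt.\tag{2}$$

The cost of using only observations in $D$ will be measured by
$$\tau(x)=2^{-m}+2J_m,\qquad m=\lfloor x^{-1/2}\rfloor,\qquad J_m=\int_{|t|\ge m-1}|G'(t)|\,dt,$$
with $\tau(0)=0$. The function $\tau$ is nondecreasing. For every $s>0$ it satisfies $\tau(x)\le C_sx^s$, with $C_s$ depending only on $s$ and $G$.

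## 2.2 Model and the estimator

Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be independent copies of $(X,Y)\in\mathcal M\times(0,\infty)$. Put $r_\ell(p)=\mathbb E[Y^{-\ell}\mid X=p]$.

**The correction.** A *local average of bandwidth $h$* is a function
$$\bar r(p)=\sum_{i=1}^nW_i(p)Y_i,\qquad p\in D,$$
with Borel weights $W_i\ge0$ that sum to one and vanish when $d_g(p,X_i)>2h$. The weights may depend on all the data. The estimator of [Khardani and Samir, 2020] has this form wherever it is defined, if its kernel is supported in $[0,1]$.

Choose $\kappa\in(0,1/2]$ and put $a=h/\kappa$. For a bounded Borel function $F$ on $\mathcal M$ and $p\in D$, define
$$(\mathcal AF)(p)=\sum_{i=1}^nW_i(p)\int\Big[G(t)-G\Big(t-\frac{d_g(p,X_i)}a\Big)\Big]F\big(\gamma_{p,X_i}(at)\big)\,dt .$$
Set $\bar r=0$ and $\mathcal AF=0$ outside $D$. The *corrected estimator* is
$$\tilde r=\bar r+\mathcal A\bar r+\mathcal A^2\bar r+\cdots.\tag{3}$$
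The series converges uniformly, because $\mathcal A$ has norm at most $\kappa$ (Lemma 1).

**The weights.** Let $\mathcal Z_h$ be a maximal subset of $D$ whose points are at mutual distances at least $h$. Let $z(p)$ be its nearest point to $p$, with ties broken in a fixed order. Then $d_g(p,z(p))<h$ on $D$.

Take $b$ and $K$ as in (H1) and (H2) below, and let $\delta\in(0,1)$ and $\lambda=\log(3n^2/\delta)$. Put
$$K_i(z)=K\Big(\frac{d_g(z,X_i)}h\Big)\mathbf 1_D(X_i),\qquad N_h(z)=\sum_iK_i(z),\qquad t_h=8\sqrt{\frac{b\lambda}{\min_{z\in\mathcal Z_h}N_h(z)}} .$$
Call $h$ *admissible* if $|\mathcal Z_h|\le n$ and $t_h\le1$. For such $h$, let $\tilde r_h$ be the estimator (3) with weights
$$W_i(p)=\frac{K_i(z(p))\,w_i}{\sum_jK_j(z(p))\,w_j},\qquad w_i=\min\{Y_i^{-2},\,b/t_h\}.\tag{4}$$
Otherwise put $\tilde r_h=0$.

**The bandwidth.** Fix $h_0>0$ and let $\mathcal H=\{2^{-j}h_0:0\le j<n\}$. With $\kappa=1/2$, and with $h,h'$ ranging over the admissible elements of $\mathcal H$, let $\hat h$ be the smallest minimizer of
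$$\Gamma(h)=2t_h+\max_{h'\le h}\big(\|\tilde r_h-\tilde r_{h'}\|_S-2t_h-2t_{h'}\big)_+ .$$
Put $\hat r_n=\tilde r_{\hat h}$, or $\hat r_n=0$ if no element is admissible. Suprema of jointly Borel functions are universally measurable, and we work with completed probability measures.

# 3 Assumptions and main results

Define
$$\varphi(h)=\inf_{p\in D}\mathbb P\big(X\in D\cap B(p,h/2)\big).$$

**Assumption H1.** There are a known number $b\ge1$ and a Borel function $r:\mathcal M\to[0,1]$ such that, almost surely on $\{X\in D\}$,
$$r_2(X)\ge1,\qquad r_4(X)\le b,\qquad r_1(X)=r(X)\,r_2(X).$$

**Assumption H2.** The kernel $K:[0,\infty)\to[0,1]$ is Borel, vanishes outside $[0,1]$, and satisfies $k_0:=\inf_{[0,1/2]}K>0$.

**Assumption H3.** $r\in\Sigma(s,L)$ for some $s,L>0$.

**Assumption H4.** $\varphi(h)\ge ch^d$ for some $c>0$ and all small $h$.

**Assumption H5.** Near the point $p\in S$, the function $r_6$ is bounded and $X$ has a density $f$. The functions $f,r,r_2,r_3,r_4$ are continuous at $p$, and $f(p)>0$.

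## Discussion of the assumptions

A known positive lower bound on $r_2$ becomes $r_2\ge1$ after a change of units. Then $r_1/r_2\le r_2^{-1/2}\le1$, so the range of $r$ is no restriction.

The values of $r$ outside $D$ are free. Thus (H3) with integer $s$ holds whenever $r_1/r_2$ is $C^s$ and $r_2\ge1$ near $D$: multiply by a smooth cutoff.

Assumption (H4) holds if the law of $X$ dominates a positive multiple of the volume on $D$. Indeed, for $p\in D$ and $h\le\rho$, the set $D\cap B(p,h/2)$ contains a ball of radius $h/4$. Atoms and singular parts are allowed.

For small $\rho$, the assumptions of [Khardani and Samir, 2020] therefore give (H3) with $s=2$, (H4), and a lower bound on $r_2$. We add the bound on $r_4$, which is a locally uniform form of the case $\ell=4$ of their (H6). Unlike theirs, our weights (4) use the two moment bounds.

The first result is deterministic. Write
$$\xi(p)=\sum_iW_i(p)\big(Y_i-r(X_i)\big),\qquad \beta(h)=4\,\omega(h/\kappa)+\tau\big(h/(\kappa\rho)\big).$$

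**Theorem 3.1** *For every Borel $r:\mathcal M\to[0,1]$, all data $(X_i,Y_i)\in\mathcal M\times\mathbb R$, and every local average of bandwidth $h$,*
$$\|\tilde r-r-\xi\|_S\le2\kappa\|\xi\|_D+\beta(h).$$
*In particular, $\|\tilde r-r\|_S\le2\|\xi\|_D+\beta(h)$. Under (H3),*
$$\beta(h)\le(4A_sL+C_s\rho^{-s})(h/\kappa)^s.$$

The main result bounds the error of the estimators with weights (4).

**Theorem 3.2** *Assume (H1)–(H2), and put*
$$v(h)=\sqrt{\frac{128\,b\log(3n^2/\delta)}{k_0\,n\,\varphi(h)}} .$$

*(i) If $v(h)\le1$, then with probability at least $1-\delta$,*
$$\|\tilde r_h-r\|_S\le2v(h)+\beta(h).$$

*(ii) With probability at least $1-\delta$,*
$$\|\hat r_n-r\|_S\le\inf_{h\in\mathcal H,\ v(h)\le1}\big\{6\,v(h)+20\,\omega(2h)+5\,\tau(2h/\rho)\big\}.$$

The terms in $\tau$ vanish when $\mathcal M$ is compact and $\rho=\infty$. In the asymptotic statements we take $\delta=n^{-2}$.

**Corollary 3.3** *Assume (H1)–(H4), and let $\kappa=1/2$. If $h_n\to0$ and $nh_n^d/\log n\to\infty$, then*
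$$\sup_{p\in S}|\tilde r_{h_n}(p)-r(p)|=O\Big(\max\Big\{\sqrt{\frac{\log n}{nh_n^d}},\,h_n^s\Big\}\Big)\quad a.s.$$
*The estimator $\hat r_n$, which uses neither $s$, $L$ nor the law of $X$, satisfies*
$$\sup_{p\in S}|\hat r_n(p)-r(p)|=O\Big(\Big(\frac{\log n}n\Big)^{s/(2s+d)}\Big)\quad a.s.$$

**Theorem 3.4** *Assume (H1)–(H5). Let $h=h_n$ and $\kappa=\kappa_n$ satisfy*
$$\kappa\to0,\qquad nh^d/\log^2n\to\infty,\qquad nh^d(h/\kappa)^{2s}\to0 .$$
*Then*
$$\sqrt{nh^d}\,\big(\tilde r_h(p)-r(p)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(p)\big),$$
*where*
$$\sigma^2(p)=\frac{(r_2-2rr_3+r^2r_4)(p)}{f(p)\,r_2^2(p)}\cdot\frac{\int_{\mathbb R^d}K^2(\|x\|)\,dx}{\big(\int_{\mathbb R^d}K(\|x\|)\,dx\big)^2}.$$

This is the variance in Theorem 3.3 of [Khardani and Samir, 2020]. A suitable sequence $\kappa_n$ exists whenever $nh^{d+2s}\to0$. Our lower restriction on the bandwidth has $\log^2n$ where theirs has $\log n$.

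Finally, the classical argument for uniform lower bounds carries over to this model.

**Proposition 3.5** *Suppose that $S$ has nonempty interior and $b\ge4$. Fix $s,L$ and any law of $X$. There is $c'>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check r}\ \sup\ \mathbb P\Big(\|\check r-r\|_S\ge c'\Big(\frac{\log n}n\Big)^{s/(2s+d)}\Big)\ge\frac12 .$$
*The infimum is over all estimators. The supremum is over the models with this design that satisfy (H1) and (H3).*

# 4 Applications

## 4.1 Nonnegative Ricci curvature and spheres

Let $S=\mathcal M$ be compact, with nonnegative Ricci curvature and diameter $\Delta$. Take $\rho=\infty$ and $h_0=\Delta$. Assume (H1)–(H3), and suppose that the law of $X$ dominates $\alpha$ times the normalized volume, with $\alpha>0$. The Bishop–Gromov inequality gives $\varphi(h)\ge\alpha(h/2\Delta)^d$ for $h\le\Delta$. Put
$$\nu=\frac{128\,b\lambda}{k_0\alpha n},\qquad u=\Big(\frac{\nu}{L^2\Delta^{2s}}\Big)^{1/(2s+d)},\qquad \varepsilon=L(\Delta u)^s=\sqrt{\nu u^{-d}} .$$

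Let $n$ be large enough that $u\le1/2$ and $\varepsilon\le1$. Then $u\ge u^d\ge\nu\ge1/n$, so $\mathcal H$ contains some $h\in[2\Delta u,4\Delta u)$. For this bandwidth $v(h)\le\varepsilon$. By Theorem 3.2 and (2), with probability at least $1-\delta$,
$$\sup_{\mathcal M}|\hat r_n-r|\le(6+20\cdot8^sA_s)\,(L\Delta^s)^{d/(2s+d)}\,\nu^{s/(2s+d)} .$$
The leading constant depends only on $s$. The class includes smoothed boundaries of convex polytopes, whose curvature can be arbitrarily large. It also includes thin flat tori, whose injectivity radius can be arbitrarily small.

On the unit sphere $\mathbb S^d$, a polynomial of degree $k$ restricts to a trigonometric polynomial of degree at most $k$ on each geodesic. Hence $\omega(a)=0$ when $ka\le c_G$. By Theorem 3.1 and linearity, the correction of any local average on $\mathbb S^d$ recovers all polynomials of degree at most $c_G\kappa/h$ exactly from noiseless data, in every dimension.

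## 4.2 Computation

The series (3) can be evaluated by the von Neumann–Ulam method [Forsythe and Leibler, 1950]. Let $V$ have density $2|G'|$, and let $U$ be independent and uniform on $[0,1]$. For bounded Borel $F$ on $\mathbb R$ and $u\ge0$,
$$\int[G(t)-G(t-u)]F(t)\,dt=\frac u2\,\mathbb E\big[\operatorname{sgn}G'(V)\,F(V+uU)\big].$$
Start at $q=p$ with sign $+1$ and total $0$, and repeat the following steps while $q\in D$.

1. Add $\bar r(q)$, multiplied by the current sign, to the total.
2. Draw $i$ with probability $W_i(q)$, and stop with probability $1-d_g(q,X_i)/(2a)$.
3. Otherwise draw $(U,V)$, move to $\gamma_{q,X_i}(aV+U\,d_g(q,X_i))$, and multiply the sign by $\operatorname{sgn}G'(V)$.

The term added after $k$ moves has expectation $\mathcal A^k\bar r(p)$, so the total has expectation $\tilde r(p)$. Each move has probability at most $1/2$. The number of visited points therefore has mean at most $2$ and second moment at most $6$.

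An average of $n$ runs thus has root mean squared error at most $\sqrt{6/n}\,\|\bar r\|_D$. Given an admissible bandwidth and its net, this costs $O(n^2)$ evaluations of distances and geodesics in expectation, whatever $s$ and $d$ are.

# 5 Proofs and auxiliary results

The four lemmas of this section are proved in the appendix.

**Lemma 1** *The operator $\mathcal A$ has norm at most $\kappa$ for the supremum norm. For $p\in D$,*
$$\Big|r(p)-\sum_iW_i(p)r(X_i)-\mathcal Ar(p)\Big|\le2\omega(a).\tag{5}$$
*If $|F|\le E+\chi$, where $E\ge0$ is a constant and $0\le\chi\le1$, then for every integer $m\ge1$,*
$$|\mathcal AF(p)|\le\kappa E+\kappa\sup_{d_g(p,q)\le ma}\chi(q)+J_m.\tag{6}$$

**Lemma 2** *Assume (H1)–(H2), fix $h>0$, and use the weights (4). With probability at least $1-\delta/n$, both of the following hold.*

*(a) If $h$ is admissible, then $\|\xi\|_D\le t_h$.*

*(b) If $v(h)\le1$, then $h$ is admissible and $t_h\le v(h)$.*

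**Proof of Theorem 3.1.** Put $e=\tilde r-r$, which is bounded on $\mathcal M$. From $\tilde r=\bar r+\mathcal A\tilde r$ and (5),
$$|e-\xi-\mathcal Ae|\le2\omega(a)\quad\text{on }D,\qquad |e|\le1\quad\text{outside }D.\tag{7}$$
Let $E=(\|\xi\|_D+2\omega(a))/(1-\kappa)$. Then
$$\|e\|_D\le(1-\kappa)E+\kappa\|e\|_{\mathcal M}.$$
Hence $\|e\|_{\mathcal M}\le\max(1,E)$, and $\|e\|_{\mathcal M}\le E$ if $D=\mathcal M$. In particular $\chi=(|e|-E)_+\le1$. We claim that
$$\|\mathcal Ae\|_S\le\kappa E+\tau(a/\rho).\tag{8}$$

If $\rho=\infty$, then $\chi=0$ and (8) holds. Otherwise let $m=\lfloor\sqrt{\rho/a}\rfloor$. If $m=0$, then $\tau(a/\rho)\ge1$ and (8) holds again.

Suppose that $m\ge1$, and put $\chi^*(x)=\sup\{\chi(q):d_g(q,S)\le x\}$. By (6) and (7),
$$\chi^*(x)\le\tfrac12\chi^*(x+ma)+J_m\qquad(0\le x\le\rho).$$
Applying this at $x=ma,2ma,\dots,(m-1)ma$ gives $\chi^*(ma)\le2^{1-m}+2J_m$. One more application of (6), at points of $S$, proves (8).

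By (7) and (8),
$$\|e-\xi\|_S\le2\omega(a)+\kappa E+\tau(a/\rho)=\frac{\kappa\|\xi\|_D+2\omega(a)}{1-\kappa}+\tau(a/\rho).$$
Since $\kappa\le1/2$, the first two assertions follow. The last one follows from (2) and the bound on $\tau$. ∎

**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1 and Lemma 2.

For (ii), Lemma 2 holds for all $h\in\mathcal H$ simultaneously with probability at least $1-\delta$. On this event, every admissible $h\in\mathcal H$ satisfies
$$\|\tilde r_h-r\|_S\le2t_h+\beta(h).$$
Since $\beta$ is nondecreasing, $\Gamma(h)\le2t_h+2\beta(h)$.

For admissible $h'\le h$, the definition of $\Gamma$ gives
$$\|\tilde r_h-\tilde r_{h'}\|_S\le\Gamma(h)+2t_{h'}\le\Gamma(h)+\Gamma(h').$$
The last bound is symmetric in $h$ and $h'$. Therefore, for every admissible $h\in\mathcal H$,
$$\|\hat r_n-r\|_S\le2\Gamma(h)+\|\tilde r_h-r\|_S\le6t_h+5\beta(h).$$
Lemma 2(b) completes the proof. ∎

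**Proof of Corollary 3.3.** By (H4), $v(h)\le C(\log n/nh^d)^{1/2}$ for small $h$. By (H3), $\beta(h)\le Ch^s$. For large $n$, the grid $\mathcal H$ contains a point within a factor $2$ of $(\log n/n)^{1/(2s+d)}$. Apply Theorem 3.2 and the Borel–Cantelli lemma. ∎

**Lemma 3** *Under the assumptions of Theorem 3.4,* $\sqrt{nh^d}\,\xi(p)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p))$.

**Lemma 4** *Under the assumptions of Theorem 3.4,*
$$\sup_{q\in D}\frac{\sqrt{nh^d}\,|\xi(q)|}{\kappa^{-1}+d_g(p,q)/h}\xrightarrow{\mathbb P}0 .$$

**Proof of Theorem 3.4.** By Lemma 2, $h$ is admissible with probability tending to one. Extend $\xi$ by zero outside $D$. Apply Theorem 3.1 with the same weights and with the responses replaced by $r(X_i)$. By linearity of (3) for fixed weights,
$$\Big|\tilde r_h(p)-r(p)-\xi(p)-\sum_{k\ge1}\mathcal A^k\xi(p)\Big|\le\beta(h)=o\big((nh^d)^{-1/2}\big).$$

Put $\Lambda(q)=1+d_g(p,q)/a$. A unit-speed geodesic starting at $q$ satisfies $\Lambda(\gamma(at))\le(1+|t|)\Lambda(q)$. For $0\le u\le2\kappa$,
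$$\int(1+|t|)\,|G(t)-G(t-u)|\,dt\le u\int(2+|t|)\,|G'(t)|\,dt\le C\kappa .$$
Thus $\|\mathcal AF/\Lambda\|_{\mathcal M}\le C\kappa\|F/\Lambda\|_{\mathcal M}$. Once $C\kappa\le1/2$,
$$\Big|\sum_{k\ge1}\mathcal A^k\xi(p)\Big|\le2C\kappa\,\|\xi/\Lambda\|_D=2C\sup_{q\in D}\frac{|\xi(q)|}{\kappa^{-1}+d_g(p,q)/h}.$$
Lemmas 3 and 4 give the result. ∎

**Proof of Proposition 3.5.** For $x\in[3/4,7/8]$, let $Y=1/2$ with probability $\pi(x)=(1-x)/(3x-1)$, and $Y=1$ otherwise. Then
$$\frac{\mathbb EY^{-1}}{\mathbb EY^{-2}}=\frac{1+\pi(x)}{1+3\pi(x)}=x,\qquad \mathbb EY^{-2}\ge1,\qquad \mathbb EY^{-4}=1+15\pi(x)\le4 .$$
Also $\pi(3/4)=1/5$ and $|\pi'|\le2$. Every Borel $r$ with values in $[3/4,7/8]$ thus defines a model satisfying (H1).

Let $h=(\log n/n)^{1/(2s+d)}$ and $\varepsilon=2c'h^s$. In a fixed relatively compact coordinate ball inside $S$, translate and rescale a smooth bump. This gives $2m\asymp h^{-d}$ functions $g_j\ge0$ with disjoint supports and maximum $\varepsilon$. Their $k$-th derivatives along unit-speed geodesics are at most $C_k\varepsilon h^{-k}$. Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ shows that $3/4+g_j\in\Sigma(s,L)$ for small $c'$ and large $n$.

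Keep $m$ of the bumps whose supports have design mass at most $1/m$. Let $\mathcal L_j$ be the likelihood ratio of the sample under $3/4+g_j$ with respect to the constant $3/4$. Disjointness gives $\mathbb E_0\mathcal L_j\mathcal L_k=1$ for $j\ne k$. Moreover,
$$\mathbb E_0\mathcal L_j^2\le(1+25\varepsilon^2/m)^n\le n^{Cc'^2}.$$
For small $c'$, the variance of $m^{-1}\sum_j\mathcal L_j$ tends to zero. So does the total variation distance between the mixture and the null model.

The test that rejects when $\|\check r-3/4\|_S\ge\varepsilon/2$ therefore has error probabilities summing to at least $1-o(1)$. Either error implies $\|\check r-r\|_S\ge\varepsilon/2$. ∎

## 5.1 Appendix

**Proof of Lemma 1.** Fix $i$ with $W_i(p)>0$. Put $\gamma=\gamma_{p,X_i}$ and $u=d_g(p,X_i)/a\le2\kappa\le1$. Since $G(t)-G(t-u)=\int_0^uG'(t-x)\,dx$,
$$\int|G(t)-G(t-u)|\,dt\le\frac u2\le\kappa,\qquad\int_{|t|>m}|G(t)-G(t-u)|\,dt\le J_m .$$
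As $d_g(p,\gamma(at))\le a|t|$, averaging over $i$ gives the norm bound and (6).

Apply the definition of $\omega$ to the geodesics $\gamma$ and $\gamma(au+\cdot)$, which start at $p$ and $X_i$:
$$\Big|\int G(t)\,r(\gamma(at))\,dt-r(p)\Big|\le\omega(a),\qquad\Big|\int G(t-u)\,r(\gamma(at))\,dt-r(X_i)\Big|\le\omega(a).$$
Subtracting and averaging over $i$ gives (5). ∎

**Proof of Lemma 2.** Condition on the covariates and suppose that $h$ is admissible. Put $t=t_h\le1$ and $T=b/t\ge1$. Consider one observation with $X\in D$, and write $r=r(X)$ and $w=\min(Y^{-2},T)$.

The inequality $(x-T)_+\le x^2/(4T)$ gives $\mathbb E(Y^{-2}-w)\le t/4$. When $w\ne Y^{-2}$ we have $Y<1$, so $|Y-r|\le1$. Since $\mathbb E[Y^{-2}(Y-r)]=0$, it follows that
$$|\mathbb E\,w(Y-r)|\le t/4,\qquad\mathbb Ew\ge3/4.\tag{9}$$

We have $wY\le\sqrt T\le T$ and $wr\le T$. Cauchy–Schwarz gives $r_2^2\le r_1r_3$, that is, $rr_3\ge r_2$. Hence
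$$|w(Y-r)|\le T,\qquad \mathbb E\,w^2(Y-r)^2\le r_2-2rr_3+r^2r_4\le b,\qquad\mathbb Ew^2\le b.\tag{10}$$

For either sign, $Z=w\,(\pm(Y-r)-t)$ therefore satisfies $\mathbb EZ\le-t/2$, $|Z|\le2T$ and $\mathbb EZ^2\le4b$. Let $\theta=t/(16b)$ and $k\in[0,1]$. Then $|\theta kZ|\le1/8$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{\theta kZ}\le\exp\big(-\theta kt/2+4b\theta^2k^2\big)\le\exp\big(-kt^2/(64b)\big).$$

If $|\xi(z)|>t$ at $z\in\mathcal Z_h$, then $\sum_iK_i(z)Z_i>0$ for one of the signs. This has conditional probability at most
$$2\exp\big(-N_h(z)t^2/(64b)\big)\le2e^{-\lambda}.$$
Since $\xi(p)=\xi(z(p))$ and $|\mathcal Z_h|\le n$, part (a) fails with probability at most $2ne^{-\lambda}$.

Now suppose that $v(h)\le1$, so that $nk_0\varphi(h)\ge128b\lambda$. The balls $B(z,h/2)$, $z\in\mathcal Z_h$, are disjoint, so $|\mathcal Z_h|\le1/\varphi(h)\le n$. Each $N_h(z)$ is a sum of independent $[0,1]$-valued variables, with mean at least $nk_0\varphi(h)$. Chernoff's inequality gives
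$$\mathbb P\big(N_h(z)<nk_0\varphi(h)/2\big)\le e^{-nk_0\varphi(h)/8}\le e^{-\lambda}.$$
Thus (b) fails with probability at most $ne^{-\lambda}$. Finally, $3ne^{-\lambda}=\delta/n$. ∎

**Proof of Lemma 3.** Put $N=nh^d$. Fix $\rho_0>0$ such that $B(p,2\rho_0)\subset D$ and such that $f$ and $r_6$ are bounded on this ball. Let $\mathcal Z'=\mathcal Z_h\cap B(p,\rho_0)$. By (H4) and Chernoff's inequalities, with probability tending to one, $h$ is admissible and
$$N_h(z)\ge c_1N\quad(z\in\mathcal Z_h),\qquad N_h(z)\le C_1N\quad(z\in\mathcal Z').\tag{11}$$
On this event, $T=b/t_h\asymp(N/\log n)^{1/2}$.

Write $\xi(z)=U_z/V_z$, where
$$U_z=\sum_iK_i(z)w_i\big(Y_i-r(X_i)\big),\qquad V_z=\sum_iK_i(z)w_i .$$
Condition on covariates in the above event. Since $(x-T)_+\le x^3/T^2$ for $x\ge0$, we have, uniformly in $z\in\mathcal Z'$,
$$\mathbb E\sum_iK_i(z)(Y_i^{-2}-w_i)\big(1+|Y_i-r(X_i)|\big)\le\frac{CN}{T^2}=O(\log n)=o(\sqrt N).\tag{12}$$
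At $z=z(p)$, replacing $w_i$ by $Y_i^{-2}$ therefore changes $U_z$ and $V_z$ by $o_{\mathbb P}(\sqrt N)$.

Now remove the conditioning. We have $z(p)\to p$, and the volume density in normal coordinates at $z(p)$ tends to one uniformly on $B(z(p),h)$. Hence, for $j=1,2$ and Borel $F$ continuous at $p$,
$$h^{-d}\,\mathbb E\big[K_1(z)^jF(X_1)\big]\to f(p)F(p)\int K^j(\|x\|)\,dx .$$

The variables $K_i(z)\big(Y_i^{-1}-r(X_i)Y_i^{-2}\big)$ are independent and centered. Their third absolute moments are $O(h^d)$, and their variances are
$$h^d\Big(f(p)\,(r_2-2rr_3+r^2r_4)(p)\int K^2(\|x\|)\,dx+o(1)\Big).$$
Lyapunov's theorem applies to their sum divided by $\sqrt N$. If the limiting variance is zero, Chebyshev's inequality applies instead. Chebyshev's inequality also gives
$$N^{-1}\sum_iK_i(z)Y_i^{-2}\xrightarrow{\mathbb P}f(p)\,r_2(p)\int K(\|x\|)\,dx .$$
Slutsky's lemma concludes the proof. ∎

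**Proof of Lemma 4.** Keep the preceding notation, and put $x_z=\kappa^{-1}+d_g(p,z)/h$. The denominator at $q$ is at least $x_{z(q)}/2$. It thus suffices to show that $\max_{z\in\mathcal Z_h}\sqrt N|\xi(z)|/x_z\to0$ in probability.

By Lemma 2, the maximum over $z\notin\mathcal Z'$ is $O_{\mathbb P}(h\sqrt{\log n})$. This tends to zero because $nh^{d+2s}\to0$.

For the remaining points, condition on covariates for which $h$ is admissible and (11) holds. Use (9), (10) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The exponential Markov inequality with parameter $1/(4b)$ gives
$$\mathbb P\big(V_z<N_h(z)/2\big)\le e^{-N_h(z)/(32b)} .$$
Hence $V_z\ge c_1N/2$ for all $z$, with probability tending to one.

Let $z\in\mathcal Z'$. By (12), $|\mathbb EU_z|\le\sqrt N$ for large $n$. By (10), $U_z$ has variance at most $bC_1N$, and its summands are bounded by $T=O(\sqrt N)$. Bernstein's inequality gives
$$\mathbb P\big(|U_z|>x\sqrt N\big)\le2e^{-c_2x}\qquad(x\ge2).$$

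By (H4) and the boundedness of $f$, at most $Cj^d$ points of $\mathcal Z'$ lie in $B(p,jh)$, for $j\ge1$. For fixed $\eta>0$ and large $n$, it follows that
$$\sum_{z\in\mathcal Z'}\mathbb P\big(|U_z|>\eta\,x_z\sqrt N\big)\le Ce^{-c_2\eta/\kappa}\sum_{j\ge1}j^de^{-c_2\eta(j-1)} .$$
The right side tends to zero because $\kappa\to0$. ∎

# References

- [Bae and Polonik, 2026] Bae, E. and Polonik, W. Kernel smoothing on manifolds. arXiv:2601.16777.
- [Ben-Hamou and Guyader, 2023] Ben-Hamou, A. and Guyader, A. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.
- [Bickel and Li, 2007] Bickel, P. J. and Li, B. Local polynomial regression on unknown manifolds. arXiv:0708.0983.
- [Bouzebda and Taachouche, 2023] Bouzebda, S. and Taachouche, N. Rates of the strong uniform consistency for the kernel-type regression function estimators with general kernels on manifolds. *Math. Methods Statist.*, 32.
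- [Cheng and Wu, 2013] Cheng, M.-Y. and Wu, H.-T. Local linear regression on manifolds and its geometric interpretation. *J. Amer. Statist. Assoc.*, 108.
- [Di Marzio and Taylor, 2008] Di Marzio, M. and Taylor, C. C. On boosting kernel regression. *J. Statist. Plann. Inference*, 138.
- [Forsythe and Leibler, 1950] Forsythe, G. E. and Leibler, R. A. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 4.
- [Gaïffas, 2009] Gaïffas, S. Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica*, 19.
- [Goldenshluger and Lepski, 2011] Goldenshluger, A. and Lepski, O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39.
- [Gröchenig, 1992] Gröchenig, K. Reconstruction algorithms in irregular sampling. *Math. Comp.*, 59.
- [Im and Jeon, 2026] Im, C. J. and Jeon, J. M. Local Fréchet regression with Riemannian predictors. arXiv:2607.24293.
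- [Jones et al., 2008] Jones, M. C., Park, H., Shin, K.-I., Vines, S. K., and Jeong, S.-O. Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference*, 138.
- [Khardani and Samir, 2020] Khardani, S. and Samir, C. Relative regression on Riemannian manifolds. Preprint, hal-04291438.
- [Olevskii and Ulanovskii, 2012] Olevskii, A. and Ulanovskii, A. On multi-dimensional sampling and interpolation. *Anal. Math. Phys.*, 2.
- [Park and Stefanski, 1998] Park, H. and Stefanski, L. A. Relative-error prediction. *Statist. Probab. Lett.*, 40.
- [Pelletier, 2006] Pelletier, B. Non-parametric regression estimation on closed Riemannian manifolds. *J. Nonparametr. Stat.*, 18.
- [Pesenson, 2000] Pesenson, I. A sampling theorem on homogeneous manifolds. *Trans. Amer. Math. Soc.*, 352.
- [Politis and Romano, 1999] Politis, D. N. and Romano, J. P. Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.*, 68.
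- [Stone, 1982] Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10.
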